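# A short proof of the oracle inequality for hinge loss with ℓ₁ complexity regularization

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the oracle inequalities of Tarigan and van de Geer (2006) for the $\ell_1$ penalized minimum hinge loss classifier. The conditions, the data-dependent penalty and the bound are unchanged, and the class of classifiers need not be convex in the main theorem. Half of the penalty is subtracted from the empirical process before the supremum is taken. This supremum has such a small mean that Markov's inequality suffices. Neither peeling nor a concentration inequality for suprema is needed.

*Keywords:* binary classification; contraction; hinge loss; margin; offset process; oracle inequality; sparsity

## 1. Introduction

Consider a feature $X\in\mathcal X$ with distribution $Q$ and a label $Y\in\{-1,+1\}$. We observe $n\ge 8$ independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of this pair. With $l(z):=(1-z)_+$, the theoretical and empirical hinge losses of a classifier $f:\mathcal X\to\mathbb R$ are

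$$R(f):=\mathbb E\,l(Yf(X)),\qquad R_n(f):=\frac1n\sum_{i=1}^n l(Y_if(X_i)).$$

The target is Bayes' rule $f^*$, which equals $+1$ where $\mathbb P(Y=1\mid X=x)\ge\frac12$ and $-1$ elsewhere.

Fix base functions $\psi_1,\dots,\psi_m$, where $m\le n^D$ and $D\ge1$. For $\alpha\in\mathbb R^m$, put

$$f_\alpha:=\sum_{k=1}^m\alpha_k\psi_k,\qquad I(\alpha):=\sum_{k=1}^m|\alpha_k|,\qquad N(\alpha):=\#\{k:\alpha_k\ne0\}.$$

Given a non-empty class $\mathcal F\subset\{f_\alpha:\alpha\in\mathbb R^m\}$, the estimator is any minimizer

$$\hat f_n=f_{\hat\alpha_n}\in\arg\min_{f_\alpha\in\mathcal F}\{R_n(f_\alpha)+\hat\lambda_nI(\alpha)\}.\tag{1}$$

Tarigan and van de Geer (2006) showed that, for a data-dependent $\hat\lambda_n$ of order $\sqrt{\log n/n}$, the excess risk $R(\hat f_n)-R(f^*)$ adjusts to both sparsity and margin. The difficulty is to bound the increment of $R-R_n$ between a fixed $\alpha^*$ and $\alpha$ by a multiple of $I(\alpha-\alpha^*)$, at all distances at once. They treat each $\ell_1$ ball by symmetrization, contraction and Talagrand's concentration inequality, and then combine the balls by peeling in three ranges of the radius.

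Later proofs of related results are simpler under further assumptions. The closest is that of Wegkamp (2007); see also Wegkamp and Yuan (2011). It keeps the peeling, and replaces Talagrand's inequality by two applications of the bounded differences inequality. The regularization parameter then scales with the supremum norms of the $\psi_k$ instead of their $L_2$ norms, and under Condition C below it can be of order one. Van de Geer (2008) and Bühlmann and van de Geer (2011) avoid peeling when the parameter set is convex, while retaining a concentration inequality. For the return of peeling in non-convex problems, see van de Geer (2012: Remarks 2.2 and 2.3). On a neighbourhood of fixed radius, Belloni and Chernozhukov (2011) use contraction of exponential moments in place of concentration.

Our argument treats all distances together. We leave the penalty inside the supremum and compare with a linear process. For a linear form, the penalized supremum

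$$\sup_u\{w^{\mathrm T}u-\tau I(u)\}$$

is exactly zero whenever $\max_k|w_k|\le\tau$. The mean of the original penalized supremum is therefore governed by a rare event, and is at most of order $n^{-3}$. Markov's inequality turns this into a remainder of order $n^{-1}$, outside an event of probability of order $n^{-2}$.

The comparison itself is a known tool. It is symmetrization combined with the contraction principle of Ledoux and Talagrand (1991), in the form with an additive term due to Meir and Zhang (2003). Suprema with a negative term, or *offset*, were used for localization by Liang *et al.* (2015). Foster *et al.* (2015) give an online version of the comparison with a general offset, which they combine with peeling. Zhang (2023) treats regularizers as offsets for independent data. Our contribution is the observation that, for the present theorems, this comparison and a first moment bound replace both concentration and peeling. The deterministic steps follow Tarigan and van de Geer (2006). All steps, including the comparison, are proved below.

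Section 2 states the conditions and the two theorems, and Section 3 contains the proofs.

## 2. The probability inequalities

### 2.1. Conditions and theorems

Let $\nu$ be a measure on $\mathcal X$. We write $\|\cdot\|_{p,\nu}$ for the $L_p(\nu)$ norm and $\|\cdot\|_\infty$ for the supremum norm, and we abbreviate

$$r:=\sqrt{\log n/n}.$$

The three conditions concern the margin, the Gram matrix and the size of the base functions.

**Condition A.** *For some $\sigma>0$ and $\kappa\ge1$, every $f\in\mathcal F$ satisfies $R(f)-R(f^*)\ge\|f-f^*\|_{1,\nu}^\kappa/\sigma^\kappa$.*

**Condition B.** *The matrix $(\int\psi_j\psi_k\,\mathrm d\nu)_{j,k}$ exists and has smallest eigenvalue $\rho_\nu^2>0$.*

**Condition C.** *For every $k$, $\|\psi_k\|_\infty\le1/r$.*

Define

$$C_Q^2:=\max_k\int\psi_k^2\,\mathrm dQ,\qquad \hat C_n^2:=\max_k\frac1n\sum_{i=1}^n\psi_k^2(X_i).$$

The regularization parameter and its theoretical counterpart are

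$$\hat\lambda_n:=c(\hat C_n\vee4)D\mathbf K^2r,\qquad\lambda_n:=c(C_Q\vee4)D\mathbf K^2r,\tag{2}$$

where $c$ and $\mathbf K\ge1$ are specified in the theorems. For a fixed $0<\delta\le\frac12$, the estimation error and the oracle bound are

$$V_n(N):=2\delta^{-1/(2\kappa-1)}\left(18\sigma\lambda_n^2ND\mathbf K/\rho_\nu^2\right)^{\kappa/(2\kappa-1)},$$

$$\epsilon_n:=(1+4\delta)\inf_{f_\alpha\in\mathcal F}\left\{R(f_\alpha)-R(f^*)+V_n(N(\alpha))+2\lambda_n\mathbf Kr\right\}.\tag{3}$$

**Theorem 2.1.** *Assume Conditions A, B and C, and let $K_0\ge1$ be such that $\|f\|_\infty\le K_0$ for all $f\in\mathcal F$. Take $\mathbf K=K_0$ and $c\ge20$ in* (2). *Then the estimator* (1) *satisfies*

$$\mathbb P\left(R(\hat f_n)-R(f^*)>\epsilon_n\right)\le\frac1{n^2}.\tag{4}$$

For a convex class, the uniform bound can be traded for a relation between norms.

**Theorem 2.2.** *Assume Conditions A, B and C. Let $\mathcal F$ be convex, and let $K_n$ be a constant such that*

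$$\|f-\tilde f\|_\infty\le(K_n\|f-\tilde f\|_{1,\nu})\vee2\qquad\forall f,\tilde f\in\mathcal F.\tag{5}$$

*Take $\mathbf K=1$ and $c\ge20$ in* (2). *If $2\sigma\epsilon_n^{1/\kappa}K_n\le1$, then* (4) *holds.*

### 2.2. On the constants

These are Theorems 2.1 and 2.2 of Tarigan and van de Geer (2006), with universal constants $c_0=20$ and $c_1=1$. There, $c\ge c_0=864$, and the probability bound is $c_1/n^2$ with $c_1$ unspecified.

**Remark 2.1.** The proof uses $c$ and the factor $\mathbf K^2$ in (2) only through $c\mathbf K^2\ge20$. That factor can therefore be omitted from both $\hat\lambda_n$ and $\lambda_n$.

## 3. Proofs of the theorems

### 3.1. Proof of Theorem 2.1

Up to the end of Lemma 3.4 we assume only Conditions A, B and C, $\mathbf K\ge1$ and $c\ge20$, so that the lemmas serve both theorems. Write

$$K:=2\mathbf K,\qquad C:=C_Q\vee4,\qquad d(\alpha):=R(f_\alpha)-R(f^*).$$

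The last term in (3) is strictly larger than $K/n$. We can thus fix a non-random $f_{\alpha^*}\in\mathcal F$ such that, with $N^*:=N(\alpha^*)$,

$$(1+4\delta)\{d(\alpha^*)+V_n(N^*)+K/n\}\le\epsilon_n.\tag{6}$$

Put

$$\mathcal A:=\{\alpha\in\mathbb R^m:\|f_\alpha-f_{\alpha^*}\|_\infty\le K\},\qquad\Delta(\alpha):=(R-R_n)(f_\alpha)-(R-R_n)(f_{\alpha^*}).$$

Let $\Omega^*$ be the event on which both

$$\Delta(\alpha)\le\frac{\lambda_n}2I(\alpha-\alpha^*)+\frac Kn\qquad\forall\alpha\in\mathcal A\tag{7}$$

and

$$\lambda_n\le2\hat\lambda_n\le3\sqrt D\,\lambda_n.\tag{8}$$

Lemma 3.1 gives the oracle bound on $\Omega^*$. Lemmas 3.2–3.4 show that $\mathbb P(\Omega^*)\ge1-n^{-2}$.

**Lemma 3.1.** *On $\Omega^*$, we have $d(\alpha)\le\epsilon_n$ for every $\alpha\in\mathcal A$ such that $f_\alpha\in\mathcal F$ and*

$$R_n(f_\alpha)+\hat\lambda_nI(\alpha)\le R_n(f_{\alpha^*})+\hat\lambda_nI(\alpha^*).\tag{9}$$

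**Proof.** Let $d:=d(\alpha)$, $d^*:=d(\alpha^*)$ and $\mathcal J:=\{k:\alpha_k^*\ne0\}$. By (7)–(9),

$$d-d^*\le\hat\lambda_n\{I(\alpha-\alpha^*)+I(\alpha^*)-I(\alpha)\}+\frac Kn\le3\sqrt D\,\lambda_n\sum_{k\in\mathcal J}|\alpha_k-\alpha_k^*|+\frac Kn.$$

Indeed, a coordinate in $\mathcal J$ contributes at most $2|\alpha_k-\alpha_k^*|$ to the braces, and the other coordinates contribute zero. The Cauchy–Schwarz inequality, Condition B and $\alpha\in\mathcal A$ give

$$\Big(\sum_{k\in\mathcal J}|\alpha_k-\alpha_k^*|\Big)^2\le\frac{N^*}{\rho_\nu^2}\|f_\alpha-f_{\alpha^*}\|_{2,\nu}^2\le\frac{N^*K}{\rho_\nu^2}\|f_\alpha-f_{\alpha^*}\|_{1,\nu},$$

and Condition A gives

$$\|f_\alpha-f_{\alpha^*}\|_{1,\nu}\le\sigma\big(d^{1/\kappa}+(d^*)^{1/\kappa}\big).\tag{10}$$

Hence, with $v:=(9\sigma\lambda_n^2N^*DK/\rho_\nu^2)^{1/2}$,

$$d-d^*\le v\,d^{1/(2\kappa)}+v\,(d^*)^{1/(2\kappa)}+K/n.$$

Let $t_0:=(v/\delta)^{2\kappa/(2\kappa-1)}$, so that $2\delta t_0=V_n(N^*)$. The quantity $vt^{1/(2\kappa)}$ is at most $\delta t$ for $t\ge t_0$, and at most $\delta t_0$ for $0\le t\le t_0$. Therefore

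$$(1-\delta)d\le(1+\delta)d^*+V_n(N^*)+K/n.$$

Since $(1+\delta)/(1-\delta)\le1+4\delta$ for $\delta\le\frac12$, the claim follows from (6). □

We turn to the comparison with a linear process. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the data. The suprema below are over compact sets, of bounded random functions continuous in the index, so they are measurable and integrable.

**Lemma 3.2.** *If $T\subset\mathbb R^m$ is non-empty and compact and $a:T\to\mathbb R$ is continuous, then*

$$\mathbb E\sup_{\alpha\in T}\{a(\alpha)+\Delta(\alpha)\}\le\mathbb E\sup_{\alpha\in T}\Big\{a(\alpha)+\frac2n\sum_{i=1}^n\xi_if_{\alpha-\alpha^*}(X_i)\Big\}.$$

**Proof.** Put $Z_i:=(X_i,Y_i)$ and

$$\gamma_\alpha(x,y):=\frac{l(yf_{\alpha^*}(x))-l(yf_\alpha(x))}n,\qquad g_\alpha(x):=\frac{2f_{\alpha-\alpha^*}(x)}n.$$

Then $\Delta(\alpha)=\sum_i\{\gamma_\alpha(Z_i)-\mathbb E\gamma_\alpha(Z_i)\}$. Since $l$ is 1-Lipschitz, $|\gamma_\alpha-\gamma_\beta|\le\frac12|g_\alpha-g_\beta|$.

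Consider one observation $Z=(X,Y)$, an independent copy $Z'=(X',Y')$ and an independent uniform sign $\xi$. For any continuous $b:T\to\mathbb R$,

$$\begin{aligned}
&\mathbb E\sup_\alpha\{b(\alpha)+\gamma_\alpha(Z)-\mathbb E\gamma_\alpha(Z)\}\\
&\quad\le\mathbb E\sup_\alpha\{b(\alpha)+\gamma_\alpha(Z)-\gamma_\alpha(Z')\}\\
&\quad=\tfrac12\mathbb E\sup_{\alpha,\beta}\{b(\alpha)+b(\beta)+(\gamma_\alpha-\gamma_\beta)(Z)-(\gamma_\alpha-\gamma_\beta)(Z')\}\\
&\quad\le\tfrac12\mathbb E\sup_{\alpha,\beta}\{b(\alpha)+b(\beta)+\tfrac12|g_\alpha-g_\beta|(X)+\tfrac12|g_\alpha-g_\beta|(X')\}\\
&\quad\le\tfrac12\mathbb E\sup_{\alpha,\beta}\{b(\alpha)+b(\beta)+|g_\alpha-g_\beta|(X)\}\\
&\quad=\mathbb E\sup_\alpha\{b(\alpha)+\xi g_\alpha(X)\}.
\end{aligned}$$

The first step is Jensen's inequality. The second averages the expression with its copy in which $Z$ and $Z'$ are exchanged. The third is the Lipschitz bound, and the fourth bounds the supremum of an average by the average of the suprema. In the last step, symmetry in $\alpha$ and $\beta$ allows us to drop the absolute value. The supremum then splits into two, one for each value of $\xi$.

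Apply this inequality to $Z_j$, conditionally on $(Z_i,\xi_i)_{i\ne j}$, with

$$b(\alpha)=a(\alpha)+\sum_{i<j}\xi_ig_\alpha(X_i)+\sum_{i>j}\{\gamma_\alpha(Z_i)-\mathbb E\gamma_\alpha(Z_i)\}.$$

Doing so for $j=1,\dots,n$ replaces the summands of $\Delta(\alpha)$ one at a time by $\xi_jg_\alpha(X_j)$. □

The two remaining lemmas use one elementary bound. Since $e^w\le1+w+w^2$ for $|w|\le1$, independent copies $W_1,\dots,W_n$ of a variable with $|W|\le1$ satisfy

$$\mathbb E\exp\Big(\sum_{i=1}^nW_i\Big)\le\exp\big(n\,\mathbb E(W+W^2)\big).\tag{11}$$

In each application, $|W|\le1$ follows from Condition C.

**Lemma 3.3.** *Inequality* (7) *fails with probability at most $1/(2n^2)$.*

**Proof.** We have $\Delta\le2K$ on $\mathcal A$, so (7) can fail only at points of the compact set

$$T:=\Big\{\alpha\in\mathcal A:\frac{\lambda_n}2I(\alpha-\alpha^*)\le2K\Big\}.$$

It therefore fails exactly when $\mathbf Z>K/n$, where

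$$\mathbf Z:=\sup_{\alpha\in T}\Big\{\Delta(\alpha)-\frac{\lambda_n}2I(\alpha-\alpha^*)\Big\}.$$

Note that $\mathbf Z\ge0$, because $\alpha^*\in T$. Put

$$S:=\max_k\Big|\frac rC\sum_{i=1}^n\xi_i\psi_k(X_i)\Big|,\qquad s:=\frac{nr\lambda_n}{4C}\ge5D\log n\ge8.$$

By linearity,

$$\frac2n\sum_{i=1}^n\xi_if_{\alpha-\alpha^*}(X_i)\le\frac{\lambda_n}2I(\alpha-\alpha^*)\,\frac Ss.$$

Lemma 3.2, with $a(\alpha)=-\lambda_nI(\alpha-\alpha^*)/2$, thus yields

$$\mathbb E\mathbf Z\le\mathbb E\sup_{\alpha\in T}\frac{\lambda_n}2I(\alpha-\alpha^*)\Big(\frac Ss-1\Big)\le\frac{2K}s\,\mathbb E(S-s)_+\le\frac K4\,\mathbb Ee^{S-s}.$$

Each of the $2m$ variables $W=\pm\xi r\psi_k(X)/C$ has mean zero and $n\mathbb EW^2\le\log n$. So (11) gives $\mathbb Ee^S\le2mn\le2n^{D+1}$, and

$$\mathbb E\mathbf Z\le\frac K2\,n^{1-4D}\le\frac K{2n^3}.$$

By Markov's inequality, $\mathbb P(\mathbf Z>K/n)\le1/(2n^2)$. □

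**Lemma 3.4.** *Inequality* (8) *fails with probability at most $1/(2n^2)$.*

**Proof.** The upper bound can fail only if $\hat C_n^2>9DC^2/4$. Apply (11) to $W=r^2\psi_k^2(X)$, for which $W^2\le W$, and sum over $k$. This gives $\mathbb E\,n^{\hat C_n^2}\le mn^{2C^2}$. Since $C\ge4$ and $D\ge1$,

$$\mathbb P(\hat C_n^2>9DC^2/4)\le n^{D+2C^2-9DC^2/4}\le n^{D(1-C^2/4)}\le n^{-3}.$$

The lower bound can fail only if $C=C_Q>8$ and $\hat C_n^2<C^2/4$. Suppose $C_Q>8$, and let $k$ attain the maximum defining $C_Q$. Apply (11) to $W=-r^2\psi_k^2(X)/2$, for which $W+W^2\le W/2$. This gives $\mathbb E\,n^{-\hat C_n^2/2}\le n^{-C^2/4}$, so

$$\mathbb P(\hat C_n^2<C^2/4)\le n^{-C^2/8}\le n^{-8}.$$

Finally, $n^{-3}+n^{-8}\le1/(2n^2)$. □

Thus $\mathbb P(\Omega^*)\ge1-n^{-2}$. Under the hypotheses of Theorem 2.1, we have $\|\hat f_n-f_{\alpha^*}\|_\infty\le2K_0=K$, and $\hat\alpha_n$ satisfies (9) by definition. Lemma 3.1 gives $d(\hat\alpha_n)\le\epsilon_n$ on $\Omega^*$, which proves the theorem. □

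### 3.2. Proof of Theorem 2.2

Here $K=2$. By Lemma 3.1, it is enough to show that $M:=\|\hat f_n-f_{\alpha^*}\|_\infty\le2$ on $\Omega^*$. As in Tarigan and van de Geer (2006), we move along the segment from $\alpha^*$ to $\hat\alpha_n$.

Suppose that $\Omega^*$ occurs and $M>2$. Then (5) gives $M\le K_n\|\hat f_n-f_{\alpha^*}\|_{1,\nu}$. Put

$$\alpha:=\alpha^*+\frac2M(\hat\alpha_n-\alpha^*),$$

so that $\alpha\in\mathcal A$. Convexity of $\mathcal F$ gives $f_\alpha\in\mathcal F$, and convexity of the criterion in (1) gives (9). Hence $d(\alpha)\le\epsilon_n$ by Lemma 3.1. Also $d(\alpha^*)\le\epsilon_n$ by (6). It now follows from (10) that

$$2\le\frac2MK_n\|\hat f_n-f_{\alpha^*}\|_{1,\nu}=K_n\|f_\alpha-f_{\alpha^*}\|_{1,\nu}\le2\sigma\epsilon_n^{1/\kappa}K_n\le1,$$

a contradiction. □
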